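# Untrusted Entanglement Can Activate the Secrecy Capacity of Multiple Access Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical multiple-access wiretap channel (MAC-WTC) when the state shared by the two transmitters is supplied by the eavesdropper. A code must be reliable for a nominal state and semantically secure for every state she may prepare before transmission. The transmitters cannot communicate, so they can neither test the state nor abort. We construct channels whose secrecy capacity is exactly zero with classical randomness known to the eavesdropper, and positive with EPR pairs obtained from her and measured by trusted devices. Three-bit inputs and one pair per channel use suffice. Larger members of the family approach the secrecy capacity of a single sender that controls both inputs, and the effect holds on an open set of channels. No such activation is possible when both resources are trusted. We further show that, for every finite-dimensional entangled state and every large $k$, there is a channel with $O(k)$-bit inputs on which untrusted copies of the state raise the secrecy sum capacity from at most $9k2^{-k}$ to at least $2k-10$ bits. For every Bell nonlocal quantum correlation, the same holds even if the eavesdropper also builds the measurement devices, provided they cannot signal to her. The proofs use two soft-covering lemmas that hold uniformly over her attacks.

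## I. Introduction

In the wiretap channel [2], secrecy comes from the channel itself and needs no prior setup. Its multiple-access version, the MAC-WTC, was studied by Tekin and Yener [3] under weak secrecy, by Yassaee and Aref [4] under strong secrecy, and by Frey et al. [5] under semantic security. Wiese and Boche [6] added common randomness (CR) that the transmitters share in private.

Entanglement between transmitters can increase the rates of a classical network, as shown by Quek and Shor [7] and by Leditzky et al. [8] with channels built from nonlocal games. Pereg et al. [9] derived general bounds for the multiple-access channel. Yao and Jafar [10] found unbounded gains for channels with state, and proved that without state the gain for two users is at most a factor of two. Entanglement from a trusted source can also enable communication over arbitrarily varying channels [11], [12].

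The closest work is that of ZivariFard and Wang [1], who asked whether entanglement benefits secure communication. For a channel based on the magic square game, they obtained a secrecy sum capacity of $2\log 3\approx3.17$ bits, against at most $3.02$ bits with private CR. The latter figure is a bound on ordinary capacity [13], so this separation is already present without the eavesdropper. Their model also trusts the source of either resource to keep it private. Under that assumption, entanglement can at most double the secrecy sum capacity (Proposition 1).

Quantum key distribution (QKD) points to a different advantage: an entangled source need not be trusted [14], [15]. However, QKD users compare outcomes and abort if a test fails. The transmitters of a MAC-WTC can do neither, and must send their messages whatever state they have received.

In this work, we let the eavesdropper operate the source and obtain two main results.

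1. **Activation.** There are channels with zero secrecy capacity under public randomness and positive secrecy capacity under untrusted entanglement (Theorems 2 and 3). This result uses EPR pairs and trusted measurements.
2. **Every entangled state and every Bell violation suffices.** Each gives an exponential advantage over public randomness on a suitable channel, and for Bell violations the devices may be untrusted too (Theorem 4). Here we prove that the classical capacity is exponentially small, not that it is zero. Separable states and local correlations give no advantage.

The second result covers entangled states with zero distillable key [16] and nonlocal correlations that are useless for standard device-independent QKD [17]. As in [1], [7], [8], our channels are designed to exhibit the effect. To our knowledge, secrecy capacity with an adversarial source between the transmitters has not been studied before.

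Several ingredients come from earlier work. The first construction places the sifting step of [15] inside the channel and is analyzed through phase errors, as in [18]. Its classical converse adapts the fact that public discussion preserves independence [19]. The second construction uses the observation of Zhang et al. [20] that linear identities among measurement operators can certify any entangled state. Its converse combines wringing [21] with the conditioning argument of parallel repetition [22]. Our soft-covering lemmas adapt the Fourier analysis of linear codes [23], [24] and privacy amplification against quantum side information [25].

Section II defines the model, and Section III states the results. Section IV gives the soft-covering lemmas, and Section V concludes. The appendices contain the proofs.

*Notation:* Logarithms are to base 2, $h$ is the binary entropy, and $\mathrm{TV}$ is total variation distance. Alphabets are finite and Hilbert spaces are finite-dimensional. Pauli operators are written $\mathsf X,\mathsf Z$. The trace norm is $\|\cdot\|_1$ and the diamond norm is $\|\cdot\|_\diamond$. The diamond norm equals one for quantum channels, is multiplicative under tensor products, and for Hermiticity-preserving maps is attained on a pure state [26, Sec. 3.3].

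## II. Problem Statement for MAC-WTC with Untrusted Entanglement

A memoryless MAC-WTC $W=W_{YZ|X_1X_2}$ delivers $Y$ to the receiver, Bob, and $Z$ to the eavesdropper, Eve. The code components are those of [1], with private local randomness absorbed into the measurements.

**Definition 1 (Secrecy Code with Untrusted Entanglement).** A $(2^{nR_1},2^{nR_2},n)$ code $C_n$ consists of:

- message sets $\mathcal M_i$ of size $\lfloor2^{nR_i}\rfloor$, for $i\in\{1,2\}$;
- a nominal state $\Psi_{E_1E_2}$;
- for each $m_i\in\mathcal M_i$, a positive operator-valued measure (POVM) on $E_i$ whose outcome is the channel input $x_i^n$;
- a decoder $\mathcal Y^n\to\mathcal M_1\times\mathcal M_2$.

The error probability $\mathsf e(C_n)$ is computed for the nominal state and independent uniform messages. An *attack* is any state $\tau_{E_0E_1E_2}$, independent of the messages, of which Eve keeps the system $E_0$. The leakage is

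$$\mathsf l(C_n)=\sup_{\tau}\ \max_{P_{M_1M_2}} I(M_1,M_2;Z^n,E_0).\tag{1}$$

The region $\mathcal C_{\rm UE}(W)$ is the closure of the set of rate pairs for which some code sequence has $\mathsf e(C_n)\to0$ and $\mathsf l(C_n)\to0$. We write $\mathcal C_{\rm UE}(W;\rho)$ when the nominal states must be tensor powers of $\rho$.

An attack may depend on the code and may be entangled across channel uses. Reliability is required only for the nominal state, since Eve can always withhold the entanglement. She may thus prevent communication, but she must not learn the messages.

**Definition 2 (Untrusted Devices).** Let $P(o_1,o_2|j_1,j_2)$ be a quantum correlation. Each transmitter gives a string of inputs to its device and receives a string of outputs. It then computes $x_i^n$ from these strings, its message and its private randomness. The error probability is computed for independent uses of $P$. An attack consists of a state $\tau_{E_0E_1E_2}$ and arbitrary POVMs on $E_1$ and $E_2$, each indexed by the whole local input string. Taking the supremum in (1) over these attacks defines $\mathcal C_{\rm UD}(W;P)$.

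The devices may therefore have memory. They see only their inputs and have no direct link to Eve.

**Definition 3 (Public Randomness).** All parties, including Eve, know a random variable $\Lambda$ that is independent of the messages. Transmitter $i$ generates $X_i^n$ from $(M_i,\Lambda)$ and its own private randomness. The region $\mathcal C_{\rm PR}(W)$ is the closure of the set of rate pairs achievable with $\mathsf e(C_n)\to0$ and $\frac1nI(M_1,M_2;Z^n|\Lambda)\to0$, for independent uniform messages.

Definition 3 asks only for weak secrecy, which strengthens our converses. We write $\mathcal C_{\rm ET}(W)$ and $\mathcal C_{\rm CR}(W)$ for the regions of [1], with trusted entanglement and trusted private CR, respectively.

**Proposition 1 (Benchmarks).**

(a) If $(R_1,R_2)\in\mathcal C_{\rm ET}(W)$, then $(R_1,0)$ and $(0,R_2)$ belong to $\mathcal C_{\rm CR}(W)$.

(b) If $\rho$ is separable, then $\mathcal C_{\rm UE}(W;\rho)\subseteq\mathcal C_{\rm PR}(W)$. If $P$ is Bell local, then $\mathcal C_{\rm UD}(W;P)\subseteq\mathcal C_{\rm PR}(W)$.

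The proof is in Appendix A. Part (a) is an elementary secrecy analogue of the factor-two bound in [10], and it excludes activation when both sources are trusted. Part (b) shows that $\mathcal C_{\rm PR}$ covers everything an untrusted classical source can achieve.

## III. Main Results for MAC-WTC with Untrusted Entanglement

### A. Semantic Security Against an Untrusted Source

**Theorem 1.** Fix a MAC-WTC $W$, a state $\Psi_{E_1E_2}$, POVMs $L_1^{(0)},L_1^{(1)}$ on $E_1$ with outcomes in $\mathcal X_1$, and a POVM $L_2$ on $E_2$ with outcomes in $\mathcal X_2$. Let $\mathcal N_d$ be the channel from $E_1E_2$ to $Z$ that measures $L_1^{(d)}\otimes L_2$ and applies $W_{Z|X_1X_2}$. Suppose that

$$\mathcal N_d=(1-\alpha)\,\mathcal K+\alpha\,\mathcal K_d,\qquad\|\mathcal K_0-\mathcal K_1\|_\diamond\le2\delta,\tag{2}$$

for some $\alpha\in(0,1]$ and channels $\mathcal K,\mathcal K_0,\mathcal K_1$. Then $(R_1,0)\in\mathcal C_{\rm UE}(W;\Psi)$ whenever

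$$0\le R_1\le I(D;Y)-\alpha\log(1+\delta).\tag{3}$$

Here $D$ is a uniform bit that selects the first POVM, and $Y$ is computed for the state $\Psi$.

Theorem 1 is proved in Appendix B. The positive term in (3) depends on the nominal state, whereas the penalty is a worst case over all states. The next lemma, proved in Appendix C, identifies channels on which classical codes fail completely.

**Lemma 1.** Suppose that some degraded version $J$ of $W_{Z|X_1X_2}$ satisfies the following conditions.

1. It factors as $J(j|x_1,x_2)=\alpha_j(x_1)\beta_j(x_2)$, with nonnegative factors.
2. For each $i\in\{1,2\}$, some stochastic map $g_i$ satisfies $W_{Y|X_1X_2}(y|x_1,x_2)=\sum_jJ(j|x_1,x_2)\,g_i(y|j,x_i)$.

Then, for every code with public randomness, Eve can guess either message as reliably as Bob. In particular, $\mathcal C_{\rm PR}(W)=\{(0,0)\}$.

### B. Activation of the Secrecy Capacity

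*1) Channel Model:* The channel $W_N$ has inputs

$$x_i=(\theta_i,r_i,d_i)\in\{0,1\}^N\times\{0,1\}^N\times\{0,1\}.$$

Define

$$T=\{j:\theta_1(j)=\theta_2(j)=1\},\qquad S=\{j:\theta_1(j)=\theta_2(j)=0\},\qquad p_i=d_i\oplus\bigoplus_{j\in S}r_i(j).$$

Eve always receives the header $(\theta_1,\theta_2,r_1|_T,r_2|_T)$. The channel is *open* if $r_1|_T=r_2|_T$.

- If it is not open, Bob receives the erasure symbol $\perp$ and Eve receives only the header.
- If it is open, Bob receives $p_1\oplus p_2$ with probability $1/2$, and $\perp$ otherwise. Eve additionally receives $(u,p_u)$, where $u\in\{1,2\}$ is uniform and independent of Bob's erasure.

*2) Main Result:*

**Theorem 2.** Let $\lambda=(5+\sqrt5)/8\approx0.9045$ and $N\ge1$. Then $\mathcal C_{\rm PR}(W_N)=\{(0,0)\}$, while for nonnegative rates

$$\Big\{R_1+R_2\le\tfrac12-\tfrac12\log(1+\lambda^N)\Big\}\subseteq\mathcal C_{\rm UE}(W_N)\subseteq\Big\{R_1+R_2\le\tfrac12\Big\}.\tag{4}$$

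The inner bound uses $N$ EPR pairs per channel use. The outer bound holds even for a single sender that controls both inputs.

Theorem 2 is proved in Appendix D. For $N=1$, the inputs have three bits and the achievable rate exceeds $0.035$ bits. As $N$ grows, the gap to full cooperation vanishes exponentially.

**Remark 1 (Entanglement Does Not Simply Replace Private CR).** The channel $W_0$ is always open. On it, private CR achieves rate $1/2$, because both transmitters can add the same secret bit to their inputs. Yet $\mathcal C_{\rm UE}(W_0)=\{(0,0)\}$. Eve gives Transmitter 1 its share of the nominal state, keeps the other share, and runs the second encoder on it with a dummy message. Combining the result with the symbols for which $u=1$, she simulates Bob and decodes $M_1$. The same attack works for $M_2$. On $W_N$, learning the pad $p_1\oplus d_1$ disturbs the state and tends to close the channel, which then withholds $p_1$ from Eve.

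Activation does not depend on an exact choice of the transition probabilities.

**Theorem 3.** Let $N\ge2$, and add to Eve's alphabet the set $\mathcal X_1\times\mathcal X_2$ of unused symbols. Every neighborhood of $W_N$ contains a nonempty open set of channels $W$ with $\mathcal C_{\rm PR}(W)=\{(0,0)\}$ and $\mathcal C_{\rm UE}(W)\ne\{(0,0)\}$.

The proof is in Appendix E.

### C. Arbitrary Entangled States and Untrusted Devices

**Theorem 4.** Let $\rho$ be any finite-dimensional entangled state. There is a constant $K$ such that, for every sufficiently large integer $k$, some MAC-WTC $W$ with $\log|\mathcal X_i|\le Kk$ and $|\mathcal Y|=4^k+1$ has the following properties.

(a) Every $(R_1,R_2)\in\mathcal C_{\rm PR}(W)$ satisfies $R_1+R_2\le9k2^{-k}$.

(b) The pair $(k-5,k-5)$ belongs to $\mathcal C_{\rm UE}(W;\rho)$, using at most $Kk$ copies per channel use.

(c) Without a secrecy constraint, $(k,k)$ is achievable with no shared resource.

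The same statement holds for any Bell nonlocal quantum correlation $P$, with $\mathcal C_{\rm UD}(W;P)$ in place of $\mathcal C_{\rm UE}(W;\rho)$.

Theorem 4 is proved in Appendix F. No scheme has a sum rate above $\log(4^k+1)$. Hence the rate in (b) is within eleven bits of the ordinary sum capacity, and (c) shows that the advantage is due to the secrecy constraint. Combining the theorem with Proposition 1(b) gives the following characterization.

**Corollary 1.** A state $\rho$ satisfies $\mathcal C_{\rm UE}(W;\rho)\not\subseteq\mathcal C_{\rm PR}(W)$ for some $W$ if and only if it is entangled. A quantum correlation $P$ satisfies $\mathcal C_{\rm UD}(W;P)\not\subseteq\mathcal C_{\rm PR}(W)$ for some $W$ if and only if it is Bell nonlocal.

**Remark 2 (Interpretation).** In the channel for a nonlocal $P$, Bob receives the data only if the inputs win a repeated Bell game. Eve receives two masked copies of the data, with one mask derived from each transmitter's questions. If either transmitter makes its questions predictable, Eve removes a mask. If both make them unpredictable, classical transmitters lose the game. The secrecy constraint thus enforces the random choice of settings that a Bell test requires.

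## IV. Output Statistics of MAC with Untrusted Entanglement

In [1], semantic security follows from a soft-covering lemma for one fixed state and a union bound over messages. Here Eve chooses the state after seeing the codebook. We therefore use linear codes and bound the distance by a quantity that depends on neither the state nor the message.

**Lemma 2.** Let $\mathcal N_0,\mathcal N_1$ satisfy (2), and let $\bar{\mathcal N}=(\mathcal N_0+\mathcal N_1)/2$. Let $R'>\alpha\log(1+\delta)$, and let $B$ be a uniformly random $\lceil nR'\rceil\times n$ binary matrix. There is a $\gamma>0$ such that, with probability tending to one,

$$\max_{d\in\mathbb F_2^n}\Big\|\,\mathbb E_s\bigotimes_{t=1}^n\mathcal N_{(d+sB)_t}-\bar{\mathcal N}^{\otimes n}\Big\|_\diamond\le2^{-\gamma n},$$

where $s$ is a uniform binary row vector.

The second lemma concerns masks that are independent of Eve's system, except for $n$ bits that the attack may leak in any way.

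**Lemma 3.** Let $\ell\ge3k$. Let $q=(q_{i,t})_{i\in\{1,2\},\,t\le n}$, with $q_{i,t}\in\mathbb F_2^\ell$, and $f\in\{0,1\}^n$ have the joint state

$$2^{-2\ell n}\sum_{q,f}|q,f\rangle\langle q,f|\otimes\tau_{q,f}$$

with $E_0$. Suppose that, for a fixed state $\tau_0$,

$$\sum_f\tau_{q,f}=\tau_0\quad\text{for every }q.\tag{5}$$

Let $\mathcal D\subseteq(\mathbb F_2^{2k})^n$ be a linear space such that every nonzero vector of $\mathcal D^\perp$ has at least $D$ nonzero blocks. Independently of everything else, draw $d$ uniformly from a coset of $\mathcal D$, and draw each $G_{i,t}$ uniformly from the full-rank $(\ell-k)\times\ell$ binary matrices. Put

$$w_{i,t}=G_{i,t}\,q_{i,t}+(0^{\ell-3k},d_t).$$

Then the state of $(G,f,w,E_0)$ is within $2^{(n-kD)/2}$, in trace norm, of the state obtained when $d$ is uniform on $(\mathbb F_2^{2k})^n$.

Lemmas 2 and 3 are proved in Appendices G and H, respectively.

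## V. Conclusion

When the source is trusted, entanglement improves on common randomness by at most a factor of two in secrecy sum capacity. When the source belongs to the eavesdropper, entanglement can turn zero secrecy capacity into nearly the capacity of full cooperation. Moreover, every entangled state and every nonlocal quantum correlation gives an exponential advantage on some channel. We leave open whether the classical capacity in Theorem 4 can be made exactly zero.

## Appendix A: Proof of Proposition 1

(a) Given a code with trusted entanglement, fix a message $m_2$ whose error probability, averaged over $m_1$, is at most $\mathsf e(C_n)$. The $X_2^n$-marginal of $p(x_1^n,x_2^n|m_1,m_2)$ does not depend on $m_1$. Let the private CR be a sample from this marginal. Transmitter 2 sends the sample, and Transmitter 1 draws its input from $p(x_1^n|x_2^n,m_1,m_2)$. This reproduces the input distribution for every $m_1$, so reliability and semantic security are inherited. The other user is symmetric.

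(b) Write the nominal state as $\sum_vp(v)\,\sigma_v\otimes\sigma'_v$. Eve prepares this mixture and keeps its index, which we call $\Lambda$. Bob's error probability is the nominal one. Given $\Lambda$, the encoders act independently, and $I(M_1,M_2;Z^n|\Lambda)\le\mathsf l(C_n)$. This is a code as in Definition 3. For a local $P$, Eve implements a local hidden-variable model and keeps the hidden variables. ∎

## Appendix B: Proof of Theorem 1

Suppose that, for each attack, Eve's state for every message pair is within $2\eta\le2$, in trace norm, of a state that does not depend on the messages. The continuity bound for conditional entropy [27, Lemma 2] then gives

$$\mathsf l(C_n)\le2\eta\log(|\mathcal M_1||\mathcal M_2|)+(1+\eta)\,h\Big(\frac{\eta}{1+\eta}\Big).\tag{6}$$

This tends to zero if $\eta$ decays exponentially in $n$.

*Codebook and encoding.* By closure, we may assume that the upper inequality in (3) is strict. Choose $R'>\alpha\log(1+\delta)$ with $R_1+R'<I(D;Y)$. Draw binary matrices $B',B$ and a vector $v$ uniformly and independently. To send $m\in\mathbb F_2^{\lceil nR_1\rceil}$, Transmitter 1 draws a uniform $s\in\mathbb F_2^{\lceil nR'\rceil}$ and sets $d^n=mB'+sB+v$. At time $t$, the transmitters measure $L_1^{(d_t)}$ and $L_2$. The nominal state is $\Psi^{\otimes n}$.

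*Error analysis.* For the nominal state, the channel from $d^n$ to $Y^n$ is memoryless. The codewords are uniform and pairwise independent. By the standard random coding argument, Bob recovers $(m,s)$ with vanishing expected error probability.

*Security analysis.* With probability tending to one, $B$ satisfies the bound of Lemma 2. For every attack $\tau$ and every message, Eve's state is then within $2^{-\gamma n}$ of $(\mathrm{id}_{E_0}\otimes\bar{\mathcal N}^{\otimes n})(\tau)$. Hence some sequence of codebooks is both reliable and, by (6), secure. ∎

## Appendix C: Proof of Lemma 1

Eve degrades $Z^n$ to the output $J^n$ of the channel $J$. Given $\Lambda$, the pairs $(M_1,X_1^n)$ and $(M_2,X_2^n)$ are independent. By condition 1, they remain independent given $(\Lambda,J^n)$.

Eve now draws $\tilde X_2^n$ from the conditional distribution of $X_2^n$ given $(\Lambda,J^n)$. Then $(M_1,\Lambda,J^n,\tilde X_2^n)$ has the same distribution as $(M_1,\Lambda,J^n,X_2^n)$. She applies $g_2$ letter by letter to obtain $\tilde Y^n$. By condition 2, $(M_1,\Lambda,\tilde Y^n)$ has the same distribution as $(M_1,\Lambda,Y^n)$, so she can run Bob's decoder. Fano's inequality gives

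$$I(M_1;Z^n|\Lambda)\ge(1-\mathsf e(C_n))\log|\mathcal M_1|-1.$$

Weak secrecy therefore forces $R_1=0$. By symmetry, $R_2=0$. ∎

## Appendix D: Proof of Theorem 2

### A. Converse Bounds

We apply Lemma 1 with $J=W_{Z|X_1X_2}$. A value of $Z$ fixes $\theta_1$ and $\theta_2$, and hence $S$ and $T$. It then imposes one condition on $x_1$ and a separate condition on $x_2$. Its probability is constant when both hold and zero otherwise, which gives condition 1.

For condition 2, note that $p_2$ is a function of the header and $x_2$. Let $g_2$ output $p_1\oplus p_2$ if the channel is open and $u=1$, and $\perp$ otherwise. Define $g_1$ symmetrically. Thus $\mathcal C_{\rm PR}(W_N)=\{(0,0)\}$.

Now consider any joint encoder, and write $M=(M_1,M_2)$ and $X_t=(X_{1,t},X_{2,t})$. Reliability, secrecy and memorylessness give

$$n(R_1+R_2)\le I(M;Y^n|Z^n)+o(n)\le\sum_tI(X_t;Y_t|Z_t)+o(n).$$

Given $Z_t$, the output $Y_t$ is either constant or a bit that is erased independently with probability $1/2$. Each term is therefore at most $1/2$.

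### B. Achievability

The nominal state consists of $N$ copies of $(|00\rangle+|11\rangle)/\sqrt2$. Transmitter $i$ draws $\theta_i$ uniformly. It measures $\mathsf Z$ on its $j$th qubit if $\theta_i(j)=0$, and $\mathsf X$ otherwise, with outcome $(-1)^{r_i(j)}$. We set $d_1=d$ and $d_2=0$. For the nominal state, the channel is always open and $p_1\oplus p_2=d$. Hence $I(D;Y)=1/2$.

Let $\mathcal K$ be Eve's channel for $u=2$, which does not depend on $d$, and let $\mathcal K_d$ be her channel for $u=1$. The decomposition in (2) holds with $\alpha=1/2$. We claim that $\Delta=(\mathcal K_0-\mathcal K_1)/2$ satisfies

$$\|\Delta\|_\diamond\le\lambda^N.\tag{7}$$

Write $\theta=(\theta_1,\theta_2)$. Let $P_{\theta,r}$ project onto the event that both transmitters obtain the $\mathsf X$-outcomes $r\in\{0,1\}^T$. Let $\mathsf Z_S$ be the product of $\mathsf Z$ over the qubits of Transmitter 1 in $S$. Outputs for which the channel is not open cancel in $\Delta$. Under $\mathcal K_d$, the open output $(\theta,r,p_1)$ has the POVM element

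$$4^{-N}P_{\theta,r}\,\frac{I+(-1)^{p_1+d}\,\mathsf Z_S}{2}.$$

For a pure state $\psi$ on $E_0E_1E_2$, summing over $p_1$ gives

$$\|(\mathrm{id}\otimes\Delta)(\psi)\|_1=\mathbb E_\theta\sum_r\big\|\mathrm{Tr}_{E_1E_2}[P_{\theta,r}\mathsf Z_S\,\psi]\big\|_1=\mathbb E_\theta\langle\psi|A_\theta|\psi\rangle,$$

where $A_\theta=\sum_rO_{\theta,r}\otimes P_{\theta,r}\mathsf Z_S$ for suitable Hermitian unitaries $O_{\theta,r}$ on $E_0$. The projectors $P_{\theta,r}$ are mutually orthogonal and commute with $\mathsf Z_S$, so $\|A_\theta\|\le1$.

For $e\in\{0,1\}^N$, let $\Pi_e$ project onto the subspace on which $\mathsf X\otimes\mathsf X$ equals $(-1)^{e(j)}$ on the $j$th pair, for every $j$. Put $v_e=\|\Pi_e|\psi\rangle\|$, so that $\sum_ev_e^2=1$.

We have $A_\theta\Pi_e=0$ unless $e|_T=0$. Moreover, $\mathsf Z_S$ anticommutes with $\mathsf X\otimes\mathsf X$ exactly on the pairs in $S$, so $A_\theta\Pi_e=\Pi_{e\oplus1_S}A_\theta$. It follows that

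$$\mathbb E_\theta\langle\psi|A_\theta|\psi\rangle\le\mathbb E_\theta\sum_{e:\,e|_T=0}v_e\,v_{e\oplus1_S}=v^{\mathsf T}\,\Xi^{\otimes N}v.$$

The last step holds because each position independently lies in $T$, in $S$, or in neither, with probabilities $1/4$, $1/4$ and $1/2$. Accordingly,

$$\Xi=\frac14\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac14\begin{pmatrix}0&1\\1&0\end{pmatrix}+\frac12\begin{pmatrix}1&0\\0&1\end{pmatrix}=\begin{pmatrix}3/4&1/4\\1/4&1/2\end{pmatrix}.$$

The eigenvalues of $\Xi$ are $(5\pm\sqrt5)/8$, which proves (7).

Theorem 1 now gives one corner of the inner bound in (4), and symmetry gives the other. In both codes, Eve's channel is exponentially close in diamond norm to a channel that does not depend on the message. By the triangle inequality, the same is true of their concatenation. Time sharing is therefore secure against joint attacks and yields the whole triangle. ∎

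## Appendix E: Proof of Theorem 3

We write channels as stochastic matrices with one row per input, and use the following fact.

*Stability of degradation.* Suppose that $U=VH$, where $V$ has full row rank and $H$ is stochastic with positive entries. Then $U'$ is a degraded version of $V'$ for all stochastic $(U',V')$ close enough to $(U,V)$. To see this, let $V'^{+}$ be the Moore–Penrose right inverse of $V'$, and put

$$H'=H+V'^{+}(U'-V'H).$$

Then $V'H'=U'$. The rows of $H'$ sum to one, and its entries are positive by continuity.

*Construction.* Let $\mathcal Z$ be the set of Eve's possible outputs under $W_N$, and fix $\gamma\in(0,1)$. Independently for $i=1,2$, let $x_i'$ equal $x_i$ with probability $1-\gamma$ and be uniform otherwise. Define three channels with input $(x_1,x_2)$.

- The channel $J_\gamma$ outputs $(x_1',x_2')$ with probability $\gamma$. Otherwise, it gives Eve's output of $W_N$ on input $(x_1',x_2')$.
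- The channel $Y_\gamma$ gives Bob's output of $W_N$ on input $(x_1',x_2')$ with probability $(1-\gamma)^2$. Otherwise, its output is uniform.
- The channel $Z_\gamma$ equals $(J_\gamma-\eta U_0)/(1-\eta)$, where $U_0$ has uniform rows. All entries of $J_\gamma$ are positive, so we can choose $\eta\in(0,\gamma]$ such that $Z_\gamma$ is stochastic.

The channel $J_\gamma$ factors as in Lemma 1, because the input noise is local. It has full row rank, because its columns indexed by $\mathcal X_1\times\mathcal X_2$ form an invertible matrix. It is obtained from $Z_\gamma$ by replacing the output with a uniform symbol with probability $\eta$. This degrading matrix has positive entries, and $Z_\gamma$ also has full row rank.

Next, for each fixed $x_2$, we degrade $J_\gamma(\cdot|\cdot,x_2)$ to $Y_\gamma(\cdot|\cdot,x_2)$. On an output $j\in\mathcal Z$, draw $x_2'$ from its posterior given $(j,x_1,x_2)$, which by the factorization does not depend on $x_1$. Then apply the map $g_2$ of Appendix D. On any other output, produce a uniform symbol. Finally, replace the result by a uniform symbol with probability $\gamma$. This degrading matrix has positive entries, and $J_\gamma(\cdot|\cdot,x_2)$ has full row rank. The same holds for each fixed $x_1$.

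By stability, every channel whose marginals are close enough to $(Y_\gamma,Z_\gamma)$ satisfies Lemma 1 with $J=J_\gamma$.

*Positive rate.* As $\gamma\to0$, the channel with conditionally independent outputs $Y_\gamma$ and $Z_\gamma$ converges to $W_N$. Apply Theorem 1 with $\alpha=1$, $\delta=\frac12\|\mathcal N_0-\mathcal N_1\|_\diamond$, and the state and POVMs of Appendix D. The resulting rate is continuous in the channel. At $W_N$, it is at least $\frac12-\log(1+\lambda^N/2)$. This is positive for $N\ge2$, since $1+\lambda^2/2<1.41<\sqrt2$. ∎

## Appendix F: Proof of Theorem 4

### A. Tests

A *test* consists of finite sets $\mathcal A_1,\mathcal A_2$, stochastic maps $\Gamma_i:\mathcal A_i\to\{0,1\}^b$ with $b\ge1$, and a score $V:\mathcal A_1\times\mathcal A_2\to[0,1]$. A distribution on $\mathcal A_i$ is *balanced* if $\Gamma_i$ maps it to the uniform distribution. Let $\omega$ be the largest expected score under a product of two balanced distributions.

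*Test for a nonlocal correlation.* Label each device's inputs by a surjection from $\{0,1\}^b$. The relabeled correlation is still nonlocal. Let $a_i=(q_i,o_i)$ consist of an input label and an output, and let $\Gamma_i$ return $q_i$. A product of balanced distributions is then a local strategy with uniform inputs. A violated Bell inequality, rescaled to $[0,1]$, gives a score whose mean under $P$ with uniform inputs is some $\omega_*>\omega$.

The following lemma provides a test for an entangled state. It is a finite form of the criterion in [20, Theorem 1].

**Lemma 4.** For every entangled $\rho$, there are a test and POVMs $L_i$ with outcomes in $\mathcal A_i$ such that

$$\sum_a\Gamma_i(q|a)L_i(a)=2^{-b}I\quad\text{for all }q\in\{0,1\}^b,\tag{8}$$

and measuring $L_1\otimes L_2$ on $\rho$ gives a mean score $\omega_*>\omega$.

*Proof.* Since the separable states form a compact convex set, some Hermitian $\Omega$ satisfies $\mathrm{Tr}[\Omega\rho]>0\ge\mathrm{Tr}[\Omega(\sigma_1\otimes\sigma_2)]$ for all states $\sigma_1,\sigma_2$.

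Fix $\eta\in(0,1/2)$. On each side, choose rank-one projectors $\pi_1,\dots,\pi_m$ that form an $\eta$-net of the pure states in trace norm. Let $L_i$ have the elements $\pi_j/m$ and $(I-\pi_j)/m$. Every Hermitian $\sigma$ satisfies

$$\|\sigma\|\le\max_j|\mathrm{Tr}[\pi_j\sigma]|+\eta\|\sigma\|.\tag{9}$$

In particular, the elements of $L_i$ span the Hermitian operators. We can therefore write $\Omega=\sum V_0(a_1,a_2)\,L_1(a_1)\otimes L_2(a_2)$ with real coefficients. Let $V$ be an increasing affine image of $V_0$ with values in $[0,1]$.

Consider the space of real functions $g$ with $\sum_ag(a)L_i(a)=0$. For $b$ large enough, it is spanned by functions $g_1,\dots,g_{2^{b-1}}$ with values in $[-1,1]$, where repetitions are allowed. For $q=(j,s)$ with $s\in\{0,1\}$, set

$$\Gamma_i(j,s|a)=2^{-b}\big(1+(-1)^sg_j(a)\big).$$

Then (8) holds.

A balanced distribution $\mu$ is orthogonal to every $g_j$. Hence $\mu(a)=\mathrm{Tr}[\sigma L_i(a)]$ for some Hermitian $\sigma$, which satisfies $\mathrm{Tr}\,\sigma=1$ and $0\le\mathrm{Tr}[\pi_j\sigma]\le1$. By (9), $\|\sigma\|\le2$, and the net property then gives $\sigma\ge-2\eta I$. As $\eta\to0$, such operators approach the set of states uniformly. The mean of $V_0$ under a balanced product is $\mathrm{Tr}[\Omega(\sigma_1\otimes\sigma_2)]$. For small $\eta$, it is therefore at most $\frac12\mathrm{Tr}[\Omega\rho]$. ∎

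From now on, the two cases are treated together. Fix $\omega'\in(\omega,\omega_*)$.

**Lemma 5.** There is a $c\in(0,1]$ such that the following holds for every $N$. Let $A_1\in\mathcal A_1^N$ and $A_2\in\mathcal A_2^N$ be independent. Generate $Q_i$ from $A_i$ through $\Gamma_i^{\otimes N}$, independently for $i=1,2$. Call a value $q$ of $Q_i$ *light* if $\mathbb P(Q_i=q)\le2^{-(b-c)N}$. Then

$$\mathbb P\Big(\frac1N\sum_jV(A_1(j),A_2(j))\ge\omega',\ Q_1\text{ and }Q_2\text{ are light}\Big)\le2^{-cN}.$$

*Proof.* For a distribution $\pi$ on $\mathcal A_1\times\mathcal A_2$ with marginals $\pi_1,\pi_2$, define

$$\phi(\pi)=\mathrm{TV}(\pi,\pi_1\times\pi_2)+\sum_{i=1}^2\mathrm{TV}(\Gamma_i\pi_i,\mathrm{unif}).$$

This function is continuous and vanishes only on balanced products. By compactness, there is a constant $K_0$ such that

$$\mathbb E_\pi V\le\tfrac12(\omega+\omega')+K_0\,\phi(\pi)\quad\text{for all }\pi.\tag{10}$$

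Suppose that the event in the lemma has probability greater than $2^{-cN}$. Let $\nu$ be the distribution conditioned on it. All quantities below are computed under $\nu$. The divergence of $\nu$ from the original distribution is at most $cN$. With $A=(A_1,A_2)$, the chain rule gives

$$I(A_1;A_2)\le cN,\qquad D\big(\nu_{Q_i|A}\,\big\|\,\Gamma_i^{\otimes N}\,\big|\,\nu_A\big)\le cN.\tag{11}$$

Also, every value of $Q_i$ has $\nu$-probability at most $2^{-(b-2c)N}$, so $H(Q_i)\ge(b-2c)N$.

Let $m=\lceil\sqrt c\,N\rceil$, and draw positions $J_1,\dots,J_m$ uniformly and independently of everything else. Let $U_l$ list the first $l-1$ positions and the values of $A_1$ and $A_2$ there. The chain rule gives

$$I(A_1;A_2|U_l)\ge I\big(A_1(J_l);A_2(J_l)\,\big|\,U_l,J_l\big)+I(A_1;A_2|U_{l+1}).$$

Summing over $l$ and using (11), we find an $l\le m$ for which the first term on the right is at most $\sqrt c$. Put $J=J_l$ and $\Theta=(U_l,J)$, and let $\pi^\Theta$ be the distribution of $(A_1(J),A_2(J))$ given $\Theta$. We apply Pinsker's inequality three times.

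1. The choice of $l$ gives $\mathbb E\,\mathrm{TV}(\pi^\Theta,\pi_1^\Theta\times\pi_2^\Theta)\le c^{1/4}$.
2. With $\kappa=\log(|\mathcal A_1||\mathcal A_2|)$, we have $H(Q_i(J)|\Theta)\ge H(Q_i|U_l)/N\ge b-2c-\kappa\sqrt c$. Hence $\mathbb E\,\mathrm{TV}(\nu_{Q_i(J)|\Theta},\mathrm{unif})\le\sqrt{2c+\kappa\sqrt c}$.
3. Divergence from a product distribution is superadditive. By (11), the mean divergence of $\nu_{Q_i(J)|A,J}$ from $\Gamma_i(\cdot|A_i(J))$ is thus at most $c$. Since $\Theta$ is a function of $A$ and the positions, convexity gives $\mathbb E\,\mathrm{TV}(\nu_{Q_i(J)|\Theta},\Gamma_i\pi_i^\Theta)\le\sqrt c$.

The mean score at the uniform position $J$ is at least $\omega'$. Averaging (10) over $\Theta$ yields

$$\tfrac12(\omega'-\omega)\le K_0\Big(c^{1/4}+2\sqrt c+2\sqrt{2c+\kappa\sqrt c}\Big).$$

This is false once $c$ is small enough, independently of $N$. ∎

### B. Channel Model

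Let $N=\lceil4k/c\rceil$ and $\ell=bN\ge4k$. The inputs are $x_i=(a_i,d_i)\in\mathcal A_i^N\times\mathbb F_2^k$, and thus have $O(k)$ bits. In each use, the channel acts as follows.

1. It sets $f=1$ if $\frac1N\sum_jV(a_1(j),a_2(j))\ge\omega'$, and $f=0$ otherwise.
2. It gives Bob $Y=(d_1,d_2)$ if $f=1$, and $Y={\perp}$ otherwise.
3. For $i=1,2$, it independently draws $q_i\in\mathbb F_2^\ell$ from $\Gamma_i^{\otimes N}(\cdot|a_i)$ and a uniform full-rank $(\ell-k)\times\ell$ matrix $G_i$.
4. It gives Eve $Z=(f,G_1,G_2,w_1,w_2)$, where $w_i=G_iq_i+(0^{\ell-3k},d_1,d_2)$.

Since $\omega_*>\omega'$, some fixed pair $(a_1,a_2)$ has $f=1$. Using it in every channel use proves (c).

### C. Converse for Public Randomness

Fix a code, a time $t$ and a value of $\Lambda$. The two inputs are then independent, and Eve knows their distributions. Call a value of $Q_i$ *heavy* if it is not light. Each $Q_i$ has at most $2^{\ell-cN}\le2^{\ell-4k}$ heavy values.

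Eve estimates $Y_t$ as follows. If $f=0$, she outputs $\perp$. Otherwise, she looks for an index $i$ and a heavy value $q$ of $Q_i$ such that $G_iq$ agrees with $w_i$ in the first $\ell-3k$ bits. If she finds one, she outputs the last $2k$ bits of $w_i+G_iq$.

She can err in only two cases. The first is that $f=1$ and both $Q_1$ and $Q_2$ are light, which has probability at most $2^{-4k}$ by Lemma 5. The second is that a heavy $q\ne Q_i$ passes the comparison. A fixed $q\ne Q_i$ passes with probability at most $2^{-(\ell-3k)}$, so this case has probability at most $2\cdot2^{-k}$. Her error probability is thus at most $p=3\cdot2^{-k}$.

For $k\ge3$, Fano's inequality and $h(p)\le p\log(e/p)\le kp$ give

$$H(Y_t|Z_t,\Lambda)\le h(p)+2kp\le9k2^{-k}.$$

Reliability and weak secrecy now yield

$$n(R_1+R_2)\le I(M_1,M_2;Z^n|\Lambda)+H(Y^n|Z^n,\Lambda)+o(n)\le9nk2^{-k}+o(n),$$

which proves (a).

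### D. Achievability

*Codebook and encoding.* Draw uniform binary matrices $B'$ and $B$ of sizes $(k-5)n\times kn$ and $4n\times kn$. Transmitter $i$ draws a uniform $s_i\in\mathbb F_2^{4n}$ and sets $d_i^n=m_iB'+s_iB$.

It generates the strings $a_{i,t}$ without reference to $(m_i,s_i)$. For an entangled state, it measures $L_i$ on each of its $nN$ systems. For a nonlocal correlation, it gives its device $nN$ inputs with uniform labels and records the labels and outputs.

*Error analysis.* With the nominal resource, Bob sees independent erasures. By Hoeffding's inequality, their probability is at most $\exp(-2N(\omega_*-\omega')^2)$, which is less than $1/k$ for large $k$. For some $\epsilon>0$, at least $(k-1+\epsilon)n$ columns of the generator matrix therefore survive with probability tending to one. The matrix has $(k-1)n$ rows, so the surviving columns have full row rank with probability tending to one. Bob then recovers both messages.

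*Security analysis.* Let $D=\lceil2n/k\rceil$. At most $2^n2^{k(D-1)}\le2^{3n}$ vectors $u\in(\mathbb F_2^k)^n$ have fewer than $D$ nonzero blocks. Each nonzero one satisfies $Bu=0$ with probability $2^{-4n}$. With probability at least $1-2^{-n}$, the space $\mathcal D=\{(s_1B,s_2B)\}$ therefore satisfies the hypothesis of Lemma 3.

Condition (5) holds for every attack. For an untrusted state, tensor products of (8) show that the POVM element of each full string $q$ is $2^{-2\ell n}I$. For untrusted devices, the transmitters choose $q$ uniformly, and a measurement on $E_1E_2$ does not change the marginal state of $E_0$. In both cases, $(q,f,E_0)$ is independent of the codewords.

For each message pair, the pair of codewords is uniform on a coset of $\mathcal D$. By Lemma 3, Eve's state is within $2^{(n-kD)/2}\le2^{-n/2}$ of a state that does not depend on the messages. Selecting a good codebook and applying (6) proves (b). ∎

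## Appendix G: Proof of Lemma 2

Write $\mathcal K_d=\bar{\mathcal K}+(-1)^d\Delta$, where $\bar{\mathcal K}$ is a channel and $\|\Delta\|_\diamond\le\delta$. Let $\mathcal I\subseteq\{1,\dots,n\}$ contain each position independently with probability $\alpha$. By (2), the product channel is the average over $\mathcal I$ of the channel that applies $\mathcal K_{(d+sB)_t}$ for $t\in\mathcal I$ and $\mathcal K$ elsewhere.

Fix $\mathcal I$ and expand the product. There is one term for each $\chi\in\mathbb F_2^n$ supported in $\mathcal I$. It has the sign $(-1)^{(d+sB)\cdot\chi}$, a factor $\Delta$ at each of the $|\chi|$ nonzero positions of $\chi$, and channels at all other positions. Its diamond norm is at most $\delta^{|\chi|}$.

Averaging over $s$ removes every term with $B\chi\ne0$. The term $\chi=0$, averaged over $\mathcal I$, is $\bar{\mathcal N}^{\otimes n}$. For every $d$, the distance in the lemma is therefore at most

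$$\eta(B)=\mathbb E_{\mathcal I}\min\Big\{2,\sum_{\chi\ne0:\ \mathrm{supp}\,\chi\subseteq\mathcal I,\ B\chi=0}\delta^{|\chi|}\Big\}.$$

Choose $\epsilon>0$ with $R'>(\alpha+\epsilon)\log(1+\delta)$. A nonzero $\chi$ satisfies $B\chi=0$ with probability at most $2^{-nR'}$, so

$$\mathbb E_B\,\eta(B)\le2\,\mathbb P\big(|\mathcal I|>(\alpha+\epsilon)n\big)+2^{-nR'}(1+\delta)^{(\alpha+\epsilon)n}.$$

Both terms decay exponentially, and Markov's inequality completes the proof. ∎

## Appendix H: Proof of Lemma 3

For operators $A$ on the support of $\tau_0$, define the Hilbert-space norm $\|A\|_*=\|\tau_0^{-1/4}A\,\tau_0^{-1/4}\|_2$. Hölder's inequality gives $\|A\|_1\le\|A\|_*$. By (5), $0\le\tau_{q,f}\le\tau_0$, and hence

$$\|\tau_{q,f}\|_*^2=\mathrm{Tr}\big[\tau_0^{-1/2}\tau_{q,f}\,\tau_0^{-1/2}\tau_{q,f}\big]\le\mathrm{Tr}\,\tau_{q,f}.$$

Put $\hat\tau_f(\xi)=\mathbb E_q(-1)^{\xi\cdot q}\tau_{q,f}$. Parseval's identity gives

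$$\sum_{f,\xi}\|\hat\tau_f(\xi)\|_*^2=\mathbb E_q\sum_f\|\tau_{q,f}\|_*^2\le1.\tag{12}$$

Regard $G$ as a block-diagonal matrix. Given $G$, let $\Delta_{G,f}(w)$ be the difference between the subnormalized states of $E_0$ that accompany $(f,w)$ in the two experiments. For $\chi=(\chi_{i,t})$, let $u_t(\chi)$ be the last $2k$ bits of $\chi_{1,t}+\chi_{2,t}$. Call $\chi$ *active* if $u(\chi)\in\mathcal D^\perp\setminus\{0\}$. Averaging over $d$ shows that

$$\sum_w(-1)^{\chi\cdot w}\Delta_{G,f}(w)=\begin{cases}\pm\hat\tau_f(G^{\mathsf T}\chi),&\chi\text{ active},\\0,&\text{otherwise}.\end{cases}$$

Let $\eta=\mathbb E_G\sum_{f,w}\|\Delta_{G,f}(w)\|_1$ be the distance to be bounded. There are $2^n$ values of $f$, so the Cauchy–Schwarz inequality and Parseval's identity give

$$\eta^2\le2^n\,\mathbb E_G\sum_f\ \sum_{\chi\text{ active}}\|\hat\tau_f(G^{\mathsf T}\chi)\|_*^2.\tag{13}$$

Each $G_{i,t}^{\mathsf T}$ is injective. A given $\xi$ therefore equals $G^{\mathsf T}\chi$ for at most one $\chi$, and if that $\chi$ is active, then $\xi$ has at least $D$ nonzero blocks $\xi_{i,t}$. A nonzero block lies in the row space of $G_{i,t}$ with probability

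$$\frac{2^{\ell-k}-1}{2^\ell-1}\le2^{-k},$$

independently across blocks. Thus each $\xi$ appears in (13) with probability at most $2^{-kD}$. Together with (12), this gives $\eta^2\le2^{n-kD}$. ∎
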